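\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The exact delay margin of dynamical distribution networks\\ with flow constraints and quadratic Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a weakly connected distribution network with storage at the vertices, unknown constant in/outflows, and a saturated proportional-integral controller with unit gains on each edge. Wei and van der Schaft showed that, without delays, the load is balanced from all initial states exactly when the flow constraints satisfy an interior point condition. Here each edge has its own constant feedback delay. Let $\lambda$ be the supremum, assumed finite, of the norm of the edge Laplacian weighted by the Hessian of the Hamiltonian, and let $\sin\theta\tan\theta=\lambda$ with $0<\theta<\pi/2$. For a positive definite quadratic Hamiltonian we prove that the load is balanced for all initial states and all delays in $[0,\bar h]$ if and only if the interior point condition holds and $\bar h<\theta\cot\theta$. This is the margin of the unconstrained network with equal delays. For a radially unbounded Hamiltonian with positive definite Hessian, the interior point condition remains necessary and sufficient when no delay exceeds $1-\tan(\theta/2)$, which is at least $2/\pi$ times that margin. Finally, we construct a non-quadratic network that oscillates at a delay below $\theta\cot\theta$.
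\end{abstract}

\section{INTRODUCTION}

In a distribution network, material is stored at the vertices of a graph and moved along edges of limited capacity, while unknown constant flows enter and leave at some of the vertices. A natural way to even out the storage is to give each edge a proportional-integral (PI) controller that looks only at its two endpoints. Measuring, communicating and actuating take time, and this time differs from edge to edge. The closed loop contains two integrators and a saturation, so its behaviour near equilibrium does not by itself tell how much delay it tolerates after a large upset.

Several works treat the problem without delays. In \cite{wei2013}, conditions on the graph are given for load balancing under whole classes of constraint intervals. In \cite{wei2014}, which is our starting point, the intervals are given and arbitrary, and load balancing is shown to be equivalent to the interior point condition. In \cite{scholten,trip}, constrained flow controllers are combined with controllable inputs at the vertices. In \cite{agner}, anti-windup PI control is analysed for stable agents that share a limited capacity.

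Delays have been studied in neighbouring models. In \cite{yu}, the exact margin of linear second-order consensus with a common delay is computed; the number $\theta\cot\theta$ below is this margin in our notation. In \cite{zhou}, saturated linear feedbacks are designed that globally stabilize one double integrator with input delay. In \cite{yanumula}, matrix inequalities are used to estimate the delays tolerated by saturated second-order agents. Whether a loop with a slope-restricted nonlinearity is stable as soon as the corresponding linear loops are stable is Kalman's problem. For a single delayed loop, \cite{zhang} gives positive answers for plants of low order, and \cite{heath} reports a counterexample of order three. We know of no earlier exact global margin for saturated PI networks with unequal delays.

The problem considered here is to decide, from the graph, the constraints, the Hamiltonian and a bound on the delays, whether the controller of \cite{wei2014} still balances the load from every initial state.

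Section 2 fixes the notation, and Section 3 describes the model and the standing assumptions. The contributions are in Sections 4 and 5. In Section 4 we extend the main theorem of \cite{wei2014} to unequal constant delays (Theorem \ref{main}). For quadratic Hamiltonians the delay bound is exact: neither the saturation nor the inequality of the delays reduces the linear margin. For the convex Hamiltonians of Assumption \ref{ass} the bound is explicit and within a factor $\pi/2$ of the best possible. In Section 5 we show that the exact margin does not extend to all of these Hamiltonians. Section 6 concludes.

\section{Preliminaries and notations}

Let $\mathcal G$ be a weakly connected directed graph with $n\ge2$ vertices, $m$ edges and no self-loops. The column of its \textit{incidence matrix} $B\in\mathbb R^{n\times m}$ belonging to an edge $e$ has the entry $1$ at the head of $e$, the entry $-1$ at its tail, and zeros elsewhere. By connectedness, $\im B$ is the orthogonal complement of the all-ones vector $\mathbf 1$. The signed indicator vector of any cycle lies in $\ker B$.

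\noindent{\bf Notation}: Inequalities between vectors are componentwise, and $\sat(v;a,b)$ is the projection of $v$ onto the box $[a,b]$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $j$ is the imaginary unit.

Given $T>0$, we write $\hat f$ for the Fourier transform of the function equal to $f$ on $[0,T]$ and to zero elsewhere. Let $K$ be the convolution of signals on $[0,\infty)$ with a finite signed measure on $[0,\infty)$, and let $K(s)$ be its transfer function. By causality and Plancherel's theorem, bounded real signals satisfy
\begin{equation}\label{planch}
\int_0^T f_1\,(Kf_2)\,dt=\frac1{2\pi}\int_{\mathbb R}\RE\big(\overline{\hat f_1}\,K(j\omega)\hat f_2\big)\,d\omega .
\end{equation}
We shall also use the following identity, obtained by evaluating the integral. If $\beta+b+h=1$, then
\begin{equation}\label{taylor}
(1-bs)(1+s)e^{-sh}=1+\beta s-s^2\Big(\int_0^h(\beta+\tau)e^{-s\tau}d\tau+be^{-sh}\Big).
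\end{equation}

\section{A dynamic network model with input constraints and delays}

The storage $x\in\mathbb R^n$ and the flows $u\in\mathbb R^m$ obey
\[
\dot x=Bu+E\bar d,\qquad y=B^T\nabla H(x),
\]
where $H$ is the Hamiltonian and $E\bar d$ collects the unknown constant in/outflows. The flows are confined to $[u^-,u^+]$, where $u^-<u^+$ are finite. A steady state requires the matching condition $E\bar d=B\bar x_c$ for some $\bar x_c$. As in \cite{wei2014}, the disturbance is then removed by adding $\bar x_c$ to $u$, $u^-$ and $u^+$ and subtracting it from the controller state. We assume that this has been done, and study the closed loop
\begin{equation}\label{loop}
\begin{aligned}
\dot x(t)&=Bu(t),\qquad \dot x_c(t)=y(t)=B^T\nabla H(x(t)),\\
u_e(t)&=\sat\big(-y_e(t-h_e)-x_{c,e}(t-h_e)\,;u_e^-,u_e^+\big),\qquad e=1,\dots,m .
\end{aligned}
\end{equation}
The constant $h_e\ge0$ is the total measurement and actuation delay of edge $e$; the material itself is not delayed. If all $h_e$ vanish, (\ref{loop}) is the system of \cite{wei2014}. Other gains are covered by Remark \ref{gains}.

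\begin{assumption}\label{ass}
$H$ is $C^2$ and radially unbounded, its Hessian is positive definite everywhere, and
\[
\lambda:=\sup_x\|B^T\nabla^2H(x)B\|<\infty .
\]
\end{assumption}

This assumption is in force throughout. For $H=\frac12|x|^2$, the number $\lambda$ is the largest Laplacian eigenvalue of the graph. We define $\theta\in(0,\pi/2)$ by
\begin{equation}\label{theta}
\sin\theta\tan\theta=\lambda .
\end{equation}

Initial data are continuous functions $(x,x_c)$ on $[-\max_eh_e,0]$. The right-hand side is locally Lipschitz and $\dot x$ is bounded, so solutions are unique and exist for all $t\ge0$. They preserve $\mathbf 1^Tx$. Let $x^*$ be the minimizer of $H$ on the hyperplane $\{\mathbf 1^Tx=\mathbf 1^Tx(0)\}$. It is the only point of that hyperplane at which $y=0$.

\begin{definition}
System (\ref{loop}) \textit{balances the load} if, along every solution, $(x,x_c)$ is bounded, $x(t)\to x^*$, and $u(t)$ converges to a vector in $\ker B$.
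\end{definition}

This implies convergence into the set $\{(x,x_c)\mid B^T\nabla H(x)=0,\ B\sat(-x_c;u^-,u^+)=0\}$, which is the conclusion of the main theorem of \cite{wei2014}.

\section{Convergence conditions for the closed-loop dynamics with unequal delays}

\begin{definition}[Interior Point Condition \cite{wei2014}]
The network satisfies the \textit{interior point condition} if there is $z\in[u^-,u^+]\cap\ker B$ such that the edges with $u_e^-<z_e<u_e^+$ contain a spanning tree of the underlying undirected graph.
\end{definition}

\begin{lemma}\label{ipc}
If the interior point condition holds, there is $z\in\ker B$ with $u^-<z<u^+$. If it fails, there is a nonzero $\eta\in\im B$ with $\eta^TBu\ge0$ for all $u\in[u^-,u^+]$.
\end{lemma}

\begin{proof}
Let the condition hold. An edge on which $z$ is at a bound closes a cycle with the spanning tree. Adding a small flow around this cycle moves that edge into the interior, keeps the tree edges interior, and changes no other edge. We repeat this for each such edge.

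If the condition fails, the set $\{Bu\mid u^-<u<u^+\}$ does not contain $0$. It is convex and open in $\im B$, so it can be separated from $0$ within $\im B$.
\end{proof}

Suppose that the interior point condition holds, and fix $z$ as in Lemma \ref{ipc}. Along a solution put
\[
w_e(t)=y_e(t-h_e)+x_{c,e}(t-h_e)+z_e,\qquad \sigma=\sat(w;\sigma^-,\sigma^+),\qquad g=w-\sigma,
\]
where $\sigma^-=z-u^+<0<z-u^-=\sigma^+$. Then $u=z-\sigma$. With $L(t)=B^T\nabla^2H(x(t))B$ and $q=L\sigma$ we have
\begin{equation}\label{shifted}
\dot x=-B\sigma,\qquad \dot y=-q,\qquad \dot w_e(t)=(y_e+\dot y_e)(t-h_e),\qquad \tfrac{d}{dt}H(x)=-\sigma^Ty .
\end{equation}
We move the time origin forward by $\max_eh_e$. Then (\ref{shifted}) holds for $t\ge0$, and $y$ is Lipschitz on $[-\max_eh_e,\infty)$ because $q$ is bounded. Since $0\preceq L\preceq\lambda I$,
\begin{equation}\label{coco}
|q|^2\le\lambda\,\sigma^Tq .
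\end{equation}

We replace the Lyapunov function of \cite{wei2014} by an integral inequality. It uses Popov's truncation argument \cite{popov} and multipliers $s(1-p_es)/(1+p_es)$, each of which is the sum of a Popov term and a Zames--Falb term \cite{zames}. For parameters $p_e>0$ to be chosen, let
\begin{equation}\label{F}
F_e(s)=\frac{1-p_es}{1+p_es}(1+s)e^{-sh_e},\qquad \Gamma_e(s)=\frac{F_e(s)-1}{s},\qquad \nu_e(\omega)=\frac{2p_e\omega^2}{1+p_e^2\omega^2},
\end{equation}
and
\[
J(T)=\frac1{2\pi}\sum_e\int_{\mathbb R}\RE\big(\overline{\hat\sigma_e}\,\Gamma_e(j\omega)\hat q_e\big)d\omega,\qquad
D(T)=\frac1{2\pi}\sum_e\int_{\mathbb R}\nu_e|\hat\sigma_e|^2d\omega .
\]
Note that $\Gamma_e(s)=\frac{1-2p_e-p_es}{1+p_es}e^{-sh_e}-\int_0^{h_e}e^{-s\tau}d\tau$ is the transform of a finite measure on $[0,\infty)$. Finally, let $\Psi_e(v)=\max(\sigma_e^-v,\sigma_e^+v)$. This function is convex, Lipschitz, nonnegative and radially unbounded.

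\begin{lemma}\label{energy}
Consider a solution of (\ref{loop}) on a network satisfying the interior point condition.

(i) There is a constant $C$ such that, for all $T>0$,
\[
H(x(T))+\sum_e\Psi_e(g_e(T))+J(T)+D(T)\le C(1+|y(T)|).
\]
Suppose moreover that, for some $\varepsilon>0$,
\begin{equation}\label{key}
J(T)\ge-(1-\varepsilon)D(T)\quad\text{for all }T>0 .
\end{equation}

(ii) Then $x$, $x_c$ and $D$ are bounded.

(iii) Furthermore $x(t)\to x^*$, and $u(t)$ converges to a vector in $\ker B$.
\end{lemma}

\begin{proof}
(i) Constants may depend on the solution but not on $T$. Fix an edge and drop its index. Let $(\Lambda f)(t)=\frac1p\int_0^te^{-(t-\tau)/p}f(\tau)d\tau$ and $M=2\Lambda-I$, so that $M(s)=(1-ps)/(1+ps)$. We estimate $\int_0^T\sigma M\dot g\,dt$ in two ways.

Put $\tilde g=g-p\Lambda\dot g$. Then $\dot{\tilde g}=\Lambda\dot g=(g-\tilde g)/p$ and $\tilde g(0)=g(0)$. The number $\sigma$ is a subgradient of $\Psi$ at $g$, so $\frac d{dt}\Psi(g)=\sigma\dot g$ almost everywhere. Any subgradient $\tilde\sigma$ at $\tilde g$ satisfies $(\sigma-\tilde\sigma)(g-\tilde g)\ge0$, so $\frac d{dt}\Psi(\tilde g)\le\sigma\dot{\tilde g}$ almost everywhere. Hence
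\[
\int_0^T\sigma M\dot g\,dt\ge2\Psi(\tilde g(T))-\Psi(g(T))-\Psi(g(0)).
\]
For $t\le T$ we have $|\dot g(t)|\le|\dot w(t)|\le|y(T)|+C(1+T-t)$, because $y$ is Lipschitz. Thus $|g(T)-\tilde g(T)|\le C(1+|y(T)|)$, and
\begin{equation}\label{first}
\int_0^T\sigma M\dot g\,dt\ge\Psi(g(T))-C(1+|y(T)|).
\end{equation}

On the other hand, $\dot g=\dot w-\dot\sigma$. We have $y(t)=y(0)-\int_0^tq$ for $t\ge0$, and $\dot w(t)=y(0)-\int_0^{t-h}q-q(t-h)$ for $t\ge h$. On $[0,h]$ the function $\dot w$ is bounded. Since $M$ maps the constant $1$ to $1-2e^{-t/p}$, it follows that
\[
M\dot w=y-\Gamma q+O(e^{-t/p}).
\]
Integration by parts gives
\[
M\dot\sigma=-\dot\sigma+\tfrac2p(\sigma-\Lambda\sigma)+O(e^{-t/p}).
\]
The operator $\frac2p(I-\Lambda)$ has transfer function $2s/(1+ps)$, whose real part at $j\omega$ is $\nu(\omega)$. Both $\sigma$ and $\int_0^T\sigma\dot\sigma\,dt$ are bounded. Summing over the edges and using (\ref{planch}) and (\ref{shifted}), we get
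\[
\sum_e\int_0^T\sigma_eM_e\dot g_e\,dt=-H(x(T))-J(T)-D(T)+O(1).
\]
Together with (\ref{first}) this proves (i).

(ii) By Taylor's formula, $H(x-By/\lambda)\le H(x)-|y|^2/(2\lambda)$, so $|y|^2\le2\lambda(H(x)-\min H)$. Therefore
\[
H(x(T))+\sum_e\Psi_e(g_e(T))+\varepsilon D(T)\le C\Big(1+\sqrt{H(x(T))-\min H}\Big).
\]
This bounds $H(x)$, $g$ and $D$, and hence also $x$, $y$, $w$ and $x_c$.

(iii) Plancherel's theorem gives $\frac2{p_e}\int_0^T|\sigma_e-\Lambda_e\sigma_e|^2dt\le D(T)$. Thus $\sigma_e-\Lambda_e\sigma_e=p_e\frac d{dt}\Lambda_e\sigma_e$ is square integrable. It is also Lipschitz by (ii), so it tends to zero. Consequently $\sigma(t+\tau)-\sigma(t)\to0$, uniformly for bounded $\tau$, and
\[
x(t+\tau)-x(t)=-\tau B\sigma(t)+o(1)\qquad(t\to\infty).
\]
As $x$ is bounded and $\tau$ is arbitrary, $Bu=-B\sigma\to0$. Then $\dot y\to0$, so $x_c(t+\tau)-x_c(t)=\tau y(t)+o(1)$, and the same argument gives $y\to0$. Every limit point of $x$ is therefore $x^*$.

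It also follows that $u(t)-\sat(-x_c(t);u^-,u^+)\to0$. Let $\xi,\xi'$ be limit points of $x_c$, and let $v,v'$ be the saturations of $-\xi,-\xi'$. Then $v,v'\in\ker B$ and $\xi-\xi'\in\im B^T$. Hence $|v-v'|^2\le(v-v')^T(\xi'-\xi)=0$, and $u$ converges.
\end{proof}

It remains to choose the $p_e$ so that (\ref{key}) holds. The next two lemmas are scalar inequalities. In them $\theta\in(0,\pi/2)$ is arbitrary, and
\[
\lambda=\sin\theta\tan\theta,\qquad h=\theta\cot\theta,\qquad \omega_*=\tan\theta,\qquad c=\cos\theta,\qquad b=\frac{h-c^2}{1+c^2}.
\]
For $\omega>0$ we write $(1+j\omega)e^{-j\omega h}=\rho e^{j\psi}$, with $\rho=\sqrt{1+\omega^2}$ and $\psi=\arctan\omega-\omega h$. The function $\psi$ is strictly concave and vanishes at $0$ and at $\omega_*$.

\begin{lemma}\label{single}
We have $\lambda h^2/3\le b\le h$ and $b+h\le1$. Moreover, for all $\omega>0$,
\[
f(\omega):=b\Big(\frac{\omega^2}{\lambda}-\rho\cos\psi\Big)+\frac{\rho\sin\psi}{\omega}\ge0 .
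\]
\end{lemma}

\begin{proof}
Clearly $b\le h$. The function $t-3\sin t/(2+\cos t)$ has derivative $(1-\cos t)^2/(2+\cos t)^2$, so it is nonnegative for $t\ge0$. Taking $t=2\theta$ gives $1-c^2/h\ge\frac23\sin^2\theta$. Hence
\[
\frac bh\ge\frac{2\sin^2\theta}{3(1+c)}=\frac23\sin\theta\tan\frac\theta2\ge\frac{\theta\sin\theta}3=\frac{\lambda h}3 .
\]
The inequality $b+h\le1$ says that $t(3+t^2)/(3+2t^2)-\arctan t\ge0$ at $t=\omega_*$. This holds because the expression vanishes at $0$ and has derivative $(t^4+2t^6)/\big((3+2t^2)^2(1+t^2)\big)$.

At $\omega_*$ we have $\psi=0$, $\psi'=c^2-h$ and $\rho=1/c=\omega_*^2/\lambda$. Thus
\[
f(\omega_*)=0,\qquad f'(\omega_*)=\frac{b(1+c^2)+c^2-h}{\sin\theta}=0 .
\]
Put $\beta=1-b-h\ge0$. The imaginary part of (\ref{taylor}) at $s=j\omega$ gives
\begin{equation}\label{frep}
f(\omega)=\beta+\frac{b\omega^2}\lambda-\int_0^h(\beta+\tau)\,\omega\sin(\omega\tau)\,d\tau-b\,\omega\sin(\omega h).
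\end{equation}
Let $k(t)=\sqrt t\sin\sqrt t$. Its derivative $\frac12(\sin\sqrt t/\sqrt t+\cos\sqrt t)$ decreases on $(0,\pi^2]$ and is at least $1/\pi$ on $(0,\pi^2/4]$. So the tangent to $k$ at a point of $(0,\pi^2/4]$ lies above $k$ on $[0,\pi^2]$. In particular it is nonnegative at $0$, and for $t\ge\pi^2$ it is therefore at least $t/\pi\ge\sqrt t\ge k(t)$.

For $0<\tau\le h$ we have $\omega\sin(\omega\tau)=k(\omega^2\tau^2)/\tau$ and $\omega_*\tau\le\theta<\pi/2$. By (\ref{frep}), $f$ as a function of $\omega^2$ lies above its tangent at $\omega_*^2$. That tangent is identically zero.
\end{proof}

The following lemma handles unequal delays. At each frequency it provides one complex number $Z$ that serves all edges at once. Certifying a heterogeneous network by a common test at each frequency is an idea from the linear theory; see \cite{lestas}.

\begin{lemma}\label{common}
For any delays $h_e\in[0,h]$ there are $p_e>0$ with the following property. For every $\omega>0$ there is $Z\in\mathbb C$ with $\IM Z>0$ such that the functions (\ref{F}) satisfy
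\begin{equation}\label{disc}
|F_e(j\omega)-Z|^2\le\frac4\lambda\,\omega\,\nu_e(\omega)\IM Z\qquad\text{for all }e .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Choice of the parameters.} Let $p$ be the positive root of $2p=b(1-p^2\omega_*^2)$. Put
\[
p(\tau)=p+\frac{h-\tau}2,\qquad p_e=p(h_e),\qquad r=p(0).
\]
The number $P=p\omega_*\in(0,1)$ satisfies $2P/(1-P^2)=b\omega_*\le\theta<\pi/2$, so $P<0.55$. Hence $\frac23b\le2p\le b$, and Lemma \ref{single} gives
\begin{equation}\label{par1}
p\ge\lambda h^2/9,\qquad 2p\le r\le\min(h,\tfrac12).
\end{equation}
Also $r\omega_*=P+\theta/2<1.34$, so $(p+r)\omega_*<2$ and $pr\omega_*^2<1$. Since $\lambda=\omega_*\sin\theta$,
\begin{equation}\label{par2}
\tfrac\lambda2(p+r)\sqrt{1+pr}\le\sin\theta\sqrt{1+\cot^2\theta}=1 .
\end{equation}

Fix $\omega>0$. For $\tau\in[0,h]$ let
\[
v_\tau=p(\tau)\omega,\qquad\alpha_\tau=2\arctan v_\tau,\qquad\chi_\tau=\arctan\omega-\omega\tau-\alpha_\tau,\qquad a=\lambda\rho/\omega^2 .
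\]
An edge with delay $\tau$ has $F_e(j\omega)=\rho e^{j\chi_\tau}$ and $\nu_e=\omega\sin\alpha_\tau$. We take $Z=\rho e^{j\gamma}$ with $\gamma\in(0,\pi/2]$. Then (\ref{disc}) follows from
\begin{equation}\label{angle}
a\sin^2\frac{\gamma-\chi_\tau}2\le\sin\gamma\,\sin\alpha_\tau\qquad\text{for all }\tau\in[0,h].
\end{equation}

\textit{Case 1: $a\le\sin\alpha_\tau$ for all $\tau$.} Then $\gamma=\pi/2$ satisfies (\ref{angle}).

\textit{Case 2: $a>\min_\tau\sin\alpha_\tau$.} Since $\sin\alpha_\tau=2/(v_\tau+v_\tau^{-1})$, the minimum is attained at $\tau=0$ if $v_0v_h=pr\omega^2\ge1$, and at $\tau=h$ otherwise. The first alternative is impossible, since by (\ref{par2}) it would give
\[
\frac a{\sin\alpha_0}=\frac\lambda2\sqrt{1+\omega^{-2}}\Big(r+\frac1{r\omega^2}\Big)\le\frac\lambda2\sqrt{1+pr}\,(r+p)\le1 .
\]
Thus $\sin\alpha_\tau\ge\sin\alpha_h$ for all $\tau$, and
\[
\kappa:=\frac{\sin\alpha_h}a=\frac{2p\omega^3}{\lambda\rho(1+p^2\omega^2)}<1 .
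\]

We first obtain (\ref{angle}) for $\tau=h$. From $\chi_h=\psi-\alpha_h$ and the definition of $p$ we get, at every frequency,
\[
\frac{\rho(1+p^2\omega^2)}\omega(\kappa+\sin\chi_h)=(1-P^2)f(\omega)+p^2(\omega_*^2-\omega^2)\frac{\rho\sin\psi}\omega .
\]
Since $\psi<\pi/2$ has the sign of $\omega_*-\omega$, Lemma \ref{single} shows that
\begin{equation}\label{kappa}
\kappa+\sin\chi_h\ge0\quad\text{at every frequency with }\psi\ge-\pi .
\end{equation}
At our frequency $\chi_h>-\pi/2$. Otherwise, by continuity, $\chi_h=-\pi/2$ at some $\omega_1\in(0,\omega]$. As $\psi>\chi_h$, (\ref{kappa}) would give $\kappa\ge1$ at $\omega_1$. This contradicts $\kappa<1$ at $\omega$, because $\kappa$ increases with the frequency. Hence $|\chi_h|<\pi/2$, and (\ref{kappa}) applies at $\omega$.

Define $\ell>0$ and $\gamma$ by
\[
\ell e^{j\gamma}=e^{j\chi_h}+2j\kappa .
\]
The real and imaginary parts are positive, so we can take $\gamma\in(0,\pi/2)$, and then $\gamma>\chi_h$. Further, $\ell^2=1+4\kappa(\kappa+\sin\chi_h)\ge1$, so $\cos(\gamma-\chi_h)+2\kappa\sin\gamma=\ell\ge1$. This is (\ref{angle}) for $\tau=h$.

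For the other delays, note that $\partial\chi_\tau/\partial\tau=-\omega v_\tau^2/(1+v_\tau^2)$. Thus $\chi_h\le\chi_\tau\le\chi_0$ and, using $r\le h$,
\begin{equation}\label{spread}
\chi_0-\chi_h\le\frac{hr^2\omega^3}{1+v_0^2}\le\frac{h^2r\omega^3}{1+v_0^2}.
\end{equation}
It suffices to show that $\bar\chi:=(\chi_0+\chi_h)/2\le\gamma$. Indeed, this gives $|\gamma-\chi_\tau|\le\gamma-\chi_h<\pi$, so (\ref{angle}) for $\tau$ follows from (\ref{angle}) for $h$.

We may assume $\bar\chi>0$. Then $0<\bar\chi\le\chi_0<\pi/2$. Hence $\alpha_0<\pi/2$, so $v_0<1$ and $v_h\le v_0/2<\frac12$. By (\ref{par1}),
\[
\kappa\ge\frac{8p\omega^3}{5\lambda\rho}\ge\frac{8h^2\omega^3}{45\rho},\qquad
\cos\bar\chi\ge\cos\chi_0=\frac{1+r(2-r)\omega^2}{\rho(1+v_0^2)}\ge\frac{3r\rho}{2(1+v_0^2)} .
\]
With (\ref{spread}) this yields
\[
\ell\sin(\gamma-\bar\chi)=2\kappa\cos\bar\chi-\sin\frac{\chi_0-\chi_h}2\ge\Big(\frac8{15}-\frac12\Big)\frac{h^2r\omega^3}{1+v_0^2}>0 .
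\]
Both $\gamma$ and $\bar\chi$ lie in $(0,\pi/2)$, so $\gamma>\bar\chi$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Consider system (\ref{loop}) on a weakly connected graph with constraints $u^-<u^+$. Let Assumption \ref{ass} hold, and let $\theta$ be given by (\ref{theta}).

(a) Let $H(x)=\frac12x^TQx$ with $Q$ symmetric positive definite, and let $\bar h\ge0$. The system balances the load for every choice of constant delays $h_e\in[0,\bar h]$ if and only if the interior point condition holds and
\[
\bar h<\theta\cot\theta .
\]

(b) Let $H$ be any Hamiltonian satisfying Assumption \ref{ass}, and let $0\le h_e\le1-\tan(\theta/2)$ for all $e$. The system balances the load if and only if the interior point condition holds.
\end{theorem}

\begin{proof}
\textit{Sufficiency in (a):} By Lemma \ref{energy} it is enough to verify (\ref{key}). Choose $\theta'\in(\theta,\pi/2)$ with $\theta'\cot\theta'\ge\bar h$, and let $\lambda'=\sin\theta'\tan\theta'>\lambda$. Take the $p_e$, and for each $\omega>0$ the number $Z$, from Lemma \ref{common} applied to $\theta'$.

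The matrix $L=B^TQB$ is constant, so $\hat q=L\hat\sigma$. Hence $\sum_e\overline{\hat\sigma_e}\hat q_e$ is real and at least $|\hat q|^2/\lambda$. Writing $\Gamma_e(j\omega)=\frac{Z-1}{j\omega}+\frac{F_e-Z}{j\omega}$ and minimizing over $|\hat q_e|$, we find
\begin{align*}
\sum_e\RE\big(\overline{\hat\sigma_e}\Gamma_e\hat q_e\big)
&\ge\sum_e\Big(\frac{\IM Z}{\lambda\omega}|\hat q_e|^2-\frac{|F_e-Z|}\omega|\hat\sigma_e||\hat q_e|\Big)\\
&\ge-\sum_e\frac{\lambda|F_e-Z|^2}{4\omega\IM Z}|\hat\sigma_e|^2\ \ge\ -\frac\lambda{\lambda'}\sum_e\nu_e|\hat\sigma_e|^2 .
\end{align*}
The first and last expressions are even in $\omega$. Integration gives (\ref{key}) with $\varepsilon=1-\lambda/\lambda'$.

\textit{Sufficiency in (b):} Let $\delta=\tan(\theta/2)\in(0,1)$, so that $\lambda=4\delta^2/(1-\delta^4)$. Choose
\[
\beta=\tfrac12\delta(1+\delta^2)\in(\delta^2,\delta),\qquad 2p_e=1-\beta-h_e\ge\tfrac12\delta(1-\delta^2).
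\]
Identity (\ref{taylor}), with $(\beta+p_e,p_e,h_e)$ in place of $(\beta,b,h)$, gives
\[
\Gamma_e(s)-\beta=-\frac s{1+p_es}\Big(\int_0^{h_e}(\beta+p_e+\tau)e^{-s\tau}d\tau+p_ee^{-sh_e}+p_e\beta\Big).
\]
The bracket is the transform of a positive measure of total mass
\[
\tfrac12\big((1-p_e)^2-(\beta+p_e)^2\big)+p_e+p_e\beta=\tfrac12(1-\beta^2).
\]
Hence $|\Gamma_e(j\omega)-\beta|^2\le(1-\beta^2)^2\nu_e/(8p_e)$. By (\ref{planch}) and (\ref{coco}), the constant $\beta$ contributes $\beta\int_0^T\sigma^Tq\,dt\ge\frac\beta\lambda\int_0^T|q|^2dt$ to $J(T)$. Therefore
\[
J(T)\ge\frac1{2\pi}\sum_e\int_{\mathbb R}\Big(\frac\beta\lambda|\hat q_e|^2-|\Gamma_e-\beta||\hat\sigma_e||\hat q_e|\Big)d\omega
\ge-\max_e\frac{\lambda(1-\beta^2)^2}{32\beta p_e}\,D(T).
\]
As $32\beta p_e\ge4\delta^2(1-\delta^4)$, the maximum is at most $(1-\beta^2)^2/(1-\delta^4)^2<1$. So (\ref{key}) holds.

\textit{Necessity of the interior point condition:} Suppose that it fails, and take $\eta$ from Lemma \ref{ipc}. Whatever the delays, $\eta^Tx(t)$ is nondecreasing. Let $x(0)=x^0+\eta$, where $x^0$ is the global minimizer of $H$. Then $x^*=x^0$, since $\mathbf 1^T\eta=0$. But $\eta^T(x(t)-x^*)\ge|\eta|^2$ for all $t\ge0$, so $x(t)\not\to x^*$.

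\textit{Necessity of the delay bound in (a):} Let the interior point condition hold, let $\bar h\ge\theta\cot\theta$, and take all $h_e=\theta\cot\theta$. Let $L\zeta=\lambda\zeta$ with $\zeta\neq0$, let $\omega_*=\tan\theta$, and put
\[
x(t)=-\frac{\omega_*}\lambda B\zeta\sin\omega_*t,\qquad x_c(t)=-z+\zeta\cos\omega_*t .
\]
Then $y=\dot x_c$, $w(t)=\zeta\cos(\omega_*t)/\cos\theta$ and $\dot x=-Bw$. For small $\zeta$ we have $\sigma=w$. So this is a periodic solution of (\ref{loop}) along which $x$ is not constant.
\end{proof}

\begin{remark}
The bound in (b) is at least $2/\pi$ times the bound in (a). With $\delta=\tan(\theta/2)$, this amounts to $\frac\pi2\frac\delta{1+\delta}-\arctan\delta\ge0$ on $[0,1]$. The expression vanishes at both ends, and its derivative has the sign of the decreasing function $\frac\pi2-\frac{(1+\delta)^2}{1+\delta^2}$. Since (b) includes quadratic Hamiltonians, its bound cannot be improved by a factor larger than $\pi/2$.
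\end{remark}

\begin{remark}
Part (b) remains true for $\lambda=\infty$, with $\theta=\pi/2$, and then reduces to the theorem of \cite{wei2014}. Indeed, all delays vanish in that case. The function $H(x)+\sum_e\int_0^{w_e}\sat(v;\sigma_e^-,\sigma_e^+)dv$, a shifted form of the Lyapunov function of \cite{wei2014}, has derivative $-\sigma^Tq\le0$. So $x$ and $y$ are bounded, and the proof applies with $\sup_t\|L(t)\|$ in place of $\lambda$.
\end{remark}

\begin{remark}\label{gains}
Suppose that edge $e$ saturates the delayed signal $-R_e(T_Iy_e+x_{c,e})$, where $R=\operatorname{diag}(R_e)$ is positive definite and $T_I>0$ is a common integral time. Measure time in units of $T_I$ and use the variables $R^{-1/2}u$ and $R^{1/2}x_c$. This gives (\ref{loop}) with $B$ replaced by $T_IBR^{1/2}$. The proofs use the graph only through $\im B$ and the conclusions of Lemma \ref{ipc}, which survive this scaling. Hence Theorem \ref{main} holds with $\lambda=T_I^2\sup_x\|R^{1/2}B^T\nabla^2H(x)BR^{1/2}\|$ and with both delay bounds multiplied by $T_I$.
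\end{remark}

\section{Oscillations below the linear margin for non-quadratic Hamiltonians}

One might expect the margin in Theorem \ref{main}(a) to hold for every Hamiltonian satisfying Assumption \ref{ass}. We show that this fails already on a single edge. For $\lambda=2$ we have $\cos\theta=\sqrt2-1$, so that
\[
1-\tan(\theta/2)\approx0.356,\qquad\theta\cot\theta\approx0.520 .
\]

\begin{theorem}\label{counter}
On the graph with two vertices and one edge there are a smooth, strongly convex Hamiltonian with $\lambda=2$ and constraints satisfying the interior point condition such that (\ref{loop}), with delay $\frac12$, has a periodic solution with nonconstant storage.
\end{theorem}

\begin{proof}
Let $B=(1,-1)^T$ and $[u^-,u^+]=[-\varepsilon,1-\varepsilon]$ with small $\varepsilon>0$. The interior point condition holds with $z=0$. Let $H(x)=\frac12G(x_1)+\frac12G(-x_2)$, so that $\lambda=\sup G''$. On the invariant line $x_2=-x_1$ the system reads
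\[
\dot x_1(t)=\sat\big(v(t-\tfrac12);0,1\big)-\varepsilon,\qquad\dot x_c=G'(x_1),\qquad v=\varepsilon-G'(x_1)-x_c .
\]
Consider initial data with
\begin{equation}\label{section}
x_1(0)=0,\qquad v(0)=W\in[1,2],\qquad v\ge1\ \text{ on }[-\tfrac12,0].
\end{equation}
For $t\ge0$ the solution depends only on $W$. We show that it returns to a state of the same form. At first we take $G(s)=\max(s,0)^2-\varepsilon s$, and we smooth it at the end.

\textit{Filling.} Set $\varepsilon=0$ for the moment. Let $t_0=\sqrt W-1$ and $t_1=\sqrt{W+1}-1$, so that $t_1<t_0+\frac12<1$. On $[0,t_0+\frac12]$ we have $x_1=t$ and $v=W+1-(1+t)^2$, so $v(t_0)=1$ and $v(t_1)=0$. Since $x_1$ never decreases, $v$ is strictly decreasing for all $t>0$. From time $t_1+\frac12$ on, $x_1$ therefore equals
\[
X=t_0+\frac12+\int_{t_0}^{t_1}v\,dt=\frac23\big((W+1)^{3/2}-W^{3/2}\big)-\frac12\in[0.718,\,1.079].
\]
By continuous dependence, for small $\varepsilon>0$ we have $x_1(2)=X+o(1)$, $x_c(2)=O(1)$ and $v<0$ on $[\frac32,2]$. Here and below the estimates refer to $\varepsilon\to0$ and are uniform in $W$.

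\textit{Draining.} As long as $v<0$ we have $\dot x_1=-\varepsilon$, and $G(x_1)+\varepsilon x_c$ is constant. Under these equations $x_1$ reaches $0$ at a time $t_2$ with
\[
v(t_2)=-K/\varepsilon,\qquad K=X^2+o(1).
\]
On $[2,t_2]$ we have $\ddot v=2\varepsilon$, and $v$ is negative at both ends. So $v$ is indeed negative throughout.

\textit{Return.} After $t_2$, while $x_1\le0$, we have $\dot v=\varepsilon$. Integrating the equation for $x_1$ gives
\[
\varepsilon x_1=\int_0^{v-\varepsilon/2}\sat(s;0,1)\,ds-\varepsilon v-K .
\]
The right-hand side is convex in $v$. It is negative between its zeros $-K/\varepsilon$ and
\[
W'=\frac{K+\frac12+\frac\varepsilon2}{1-\varepsilon}=X^2+\frac12+o(1)\in(1.01,\,1.7).
\]
Thus, for small $\varepsilon$, $x_1$ returns to $0$ at a time $t_3$ that depends continuously on $W$, with $v(t_3)=W'$, with $v>1$ on $[t_3-\frac12,t_3]$, and with $\dot x_1(t_3)=1-\varepsilon>0$.

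\textit{Smoothing.} Fix such an $\varepsilon$, and replace $G'$ by
\[
G'(s)=\mu s+(2-\mu)\mu\log(1+e^{s/\mu})-\varepsilon,\qquad 0<\mu<1 .
\]
Then $G''>\mu$ and $\sup G''=2$. As $\mu\to0$, this $G'$ converges to the previous one uniformly on bounded sets. The solutions therefore converge on bounded time intervals, uniformly in $W$. The crossing at $t_3$ is transversal and the inequalities there are strict. Hence, for small $\mu$, the solution again returns to a state of the form (\ref{section}) at a time near $t_3$, and $W\mapsto W'$ is a continuous map of $[1,2]$ into itself. A fixed point gives a periodic solution, and $\dot x_1(0)=1-\varepsilon\neq0$.
\end{proof}

\section{CONCLUSIONS}

We have extended the characterization of load balancing by the interior point condition to networks whose saturated PI controllers act with unequal constant delays. For quadratic Hamiltonians the global delay margin is exactly $\theta\cot\theta$, however tight the constraints are, provided that they satisfy the interior point condition. The proof gives each edge a multiplier adapted to its own delay, chosen so that all edges pass one common test at each frequency. For the general Hamiltonians of Assumption \ref{ass}, delays up to $1-\tan(\theta/2)$ are tolerated, and the quadratic margin can fail.

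The exact worst-case margin over non-quadratic Hamiltonians remains open. For $\lambda=2$, Theorems \ref{main} and \ref{counter} place it between $0.356$ and $0.5$. Time-varying delays, unequal integral times and material in transit along the edges are not covered by our results.

\begin{thebibliography}{99}

\bibitem{wei2013} J. Wei and A.J. van der Schaft, ``Load balancing of dynamical distribution networks with flow constraints and unknown in/outflows,'' \emph{Systems \& Control Letters}, vol. 62, pp. 1001--1008, 2013.

\bibitem{wei2014} J. Wei and A.J. van der Schaft, ``A graphic condition for the stability of dynamical distribution networks with flow constraints,'' arXiv:1403.5203, 2014.

\bibitem{scholten} T. Scholten, C. De Persis and P. Tesi, ``Quasi-optimal regulation of flow networks with input constraints,'' arXiv:1606.08220, 2016.

\bibitem{trip} S. Trip, T. Scholten and C. De Persis, ``Optimal regulation of flow networks with transient constraints,'' arXiv:1708.00728, 2017.

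\bibitem{agner} F. Agner and A. Rantzer, ``On PI-control in capacity-limited networks,'' arXiv:2411.14077, 2024.

\bibitem{yu} W. Yu, G. Chen and M. Cao, ``Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems,'' \emph{Automatica}, vol. 46, pp. 1089--1095, 2010.

\bibitem{zhou} B. Zhou, G.-R. Duan and Z. Lin, ``Global stabilization of the double integrator system with saturation and delay in the input,'' \emph{IEEE Transactions on Circuits and Systems I}, vol. 57, pp. 1371--1383, 2010.

\bibitem{yanumula} V.K. Yanumula, I. Kar and S. Majhi, ``Consensus of second order multi-agents with actuator saturation and asynchronous time-delays,'' arXiv:1709.00951, 2017.

\bibitem{zhang} J. Zhang, H. Tugal, J. Carrasco and W.P. Heath, ``Absolute stability of systems with integrator and/or time delay via off-axis circle criterion,'' \emph{IEEE Control Systems Letters}, vol. 2, 2018.

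\bibitem{heath} W.P. Heath, J. Carrasco and J. Zhang, ``Phase limitations of multipliers at harmonics,'' arXiv:2109.00744, 2021.

\bibitem{popov} V.M. Popov, ``Absolute stability of nonlinear systems of automatic control,'' \emph{Automation and Remote Control}, vol. 22, pp. 857--875, 1961.

\bibitem{zames} G. Zames and P.L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM Journal on Control}, vol. 6, pp. 89--108, 1968.

\bibitem{lestas} I. Lestas and G. Vinnicombe, ``Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 51, pp. 1613--1625, 2006.

\end{thebibliography}

\end{document}
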